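# Moreau-Yosida Regularization for Nonconvex Grouped Tree Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tree structured group Lasso in which each node applies its own concave penalty to the Euclidean norm of its group. For linear penalties, Liu and Ye showed that the associated Moreau-Yosida regularization has an analytical solution, computable in $O(pd)$ time for $p$ features and depth $d$. We show that convexity can be removed from their theorem, and we determine the cost of removing it. (1) For concave piecewise linear penalties with $K$ breakpoints on a tree with $n$ nodes, a global minimizer has an analytical form, computable in $O(p+n+K(d+\log K))$ operations. This covers every mixture of group Lasso, capped-$\ell_1$ and $\ell_0$ penalties. (2) For arbitrary concave penalties, including MCP and SCAD, we approximate the global minimum in time nearly linear in $p+n/\sqrt\varepsilon$, at any depth. (3) Both bounds are essentially optimal. In particular, an exact solution requires $Kd$ nonlinear operations in the worst case, which can be quadratic in $p$.

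## 1 Introduction

Structured sparse models are commonly estimated by solving

$$\min_{\mathbf x}\ l(\mathbf x)+\lambda\phi(\mathbf x),\tag{1}$$

with a smooth loss $l$ and a penalty $\phi$ that encodes the structure. Proximal methods reduce (1) to a sequence of problems with $l(\mathbf x)=\frac12\|\mathbf x-\mathbf v\|^2$, that is, to the Moreau-Yosida regularization of $\phi$. When $\phi$ is a weighted sum of Euclidean norms over a tree of groups, Liu and Ye [12, Theorem 1] proved that one pass of group thresholding solves this problem. Jenatton et al. [9] obtained the result independently and gave a linear time implementation.

Linear penalties shrink large coefficients, which motivates concave alternatives such as capped-$\ell_1$ [20], SCAD [6] and MCP [19]. On trees, exact solutions are known in special cases. Donoho's dynamic program [5] handles $\ell_0$ penalties at all nodes (see [9, Appendix A]), and an $\ell_0$ penalty plus a single Euclidean norm can be handled by sorting [14]. Zhong and Kwok [21] and Yu et al. [18] replace the proximal step by a proximal average. Yao and Kwok [17, Section 4.1.2] consider the nonconvex tree structured group Lasso, report that its proximal step has no closed form, and move the nonconvexity into the loss. These three methods do not guarantee a global minimizer of the proximal problem. Once signs are fixed, that problem is submodular, so the discretization method of Bach [1] approximates it in polynomial time for Lipschitz penalties. This is neither exact nor nearly linear.

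In this paper, we extend the theorem of Liu and Ye to concave penalties. Our contributions are:

1. An analytical global solution for all concave piecewise linear penalties (Theorem 1). With $O(p)$ nodes and breakpoints it costs $O(pd+p\log p)$, which is the bound of [12] plus the cost of a sort.
2. A nearly linear time approximation of the global minimum for all concave penalties (Theorem 2).
3. Matching lower bounds (Theorem 3 and Proposition 1), and NP-hardness when a single node has a penalty that is not concave (Proposition 2).

Passing piecewise defined functions up a tree is an established technique, used for total variation in [10] and for quadratic problems with indicators in [3]. There, each term couples two adjacent scalar variables, while here each term couples a whole subtree. Our main observation is that the recursion consists of Minkowski sums of convex polygons, taken alternately in the norm and in the squared norm. The size of the description is therefore additive over the tree.

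## 2 Concave Grouped Tree Structure Regularization

We use the index trees of [12].

**Definition 1.** *An index tree $T$ is a rooted tree whose nodes carry subsets of $\{1,\dots,p\}$. The root $G_0$ carries the full set, and the children of a node carry pairwise disjoint subsets of its set.*

We write $G$ for both a node and its set. Let $n$ be the number of nodes, $d$ the depth, and $G^\circ$ the set of indices of $G$ that lie in no child. The input lists the tree and the sets $G^\circ$. We absorb $\lambda$ into the penalty and set

$$\phi(\mathbf x)=\sum_{G\in T}\rho_G(\|\mathbf x_G\|),\tag{2}$$

where each $\rho_G:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\rho_G(0)=0$. A jump at zero is allowed.

A piecewise linear penalty with $K_G$ breakpoints is given as

$$\rho_G(t)=\min_{0\le k\le K_G}(w_{G,k}t+b_{G,k}).\tag{3}$$

Here $w_{G,0}>w_{G,1}>\dots\ge0$ and $0=b_{G,0}<b_{G,1}<\cdots$, and the breakpoints $(b_{G,k}-b_{G,k-1})/(w_{G,k-1}-w_{G,k})$ are nondecreasing in $k$. A jump is encoded by $w_{G,0}=\infty$, with $\infty\cdot0=0$. Put $K=\sum_GK_G$. The setting of [12] is $K=0$. The capped penalty $\min(wt,b)$ and the $\ell_0$ penalty $b\,\mathbb 1[t>0]$ have one breakpoint each.

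Arithmetic operations, square roots and comparisons have unit cost. In complexity bounds, logarithms are taken to be at least 1.

## 3 Moreau-Yosida Regularization of $\phi(\cdot)$

Given $\mathbf v\in\mathbb R^p\setminus\{\mathbf 0\}$, we wish to solve

$$\min_{\mathbf x}\Big\{f(\mathbf x)=\tfrac12\|\mathbf x-\mathbf v\|^2+\phi(\mathbf x)\Big\}.\tag{4}$$

The minimum is attained because $f$ is coercive and lower semicontinuous.

### 3.1 An Analytical Solution

Suppose that all penalties have the form (3). In the formulas below, each infinite slope is replaced by a finite number, at least $\|\mathbf v\|$ and large enough to preserve the order of the slopes and of the breakpoints. The function $f$ keeps its original penalties.

A *selection* $\sigma$ picks one piece $\sigma_G\in\{0,\dots,K_G\}$ at each node. With sums running over the children $C$ of $G$, define

$$s_G=\Big(\|\mathbf v_{G^\circ}\|^2+\sum_Cz_C\Big)^{1/2},\qquad z_G=(s_G-w_{G,\sigma_G})_+^2,\qquad c_G=b_{G,\sigma_G}+\sum_Cc_C,\tag{5}$$

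and, with $0/0=0$,

$$x_j^\sigma=v_j\prod_{G\ni j}\frac{\sqrt{z_G}}{s_G}.\tag{6}$$

Two passes over the tree compute $\mathbf x^\sigma$ in $O(p+n)$ operations, as in [9]. The task is to find the best of the exponentially many selections.

A *convex chain* is a sequence of vertices $(z_0,c_0),\dots,(z_m,c_m)$, strictly increasing in both coordinates, whose edges have nondecreasing slopes $\Delta c/\Delta z$. A single point is a convex chain. So is

$$W_G=\big((-w_{G,k},\,b_{G,k})\big)_{k=0}^{K_G},$$

whose edge slopes are the breakpoints in (3). We use three operations.

- $P\oplus Q$ starts at the sum of the first vertices of $P$ and $Q$, and traverses the edges of both in order of slope. The internal order of each chain is kept.
- $\sqrt P$ replaces each vertex $(z,c)$ by $(\sqrt z,c)$.
- $\mathrm{Hull}$ first deletes every vertex with abscissa $0$, other than the first vertex. It then repeatedly deletes an interior vertex at which the slope decreases. This takes linear time by Graham's scan [7].

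Every edge of $W_G$ carries one label "$G$". Labels travel with their edges. Deleting an interior vertex concatenates the label lists of its two edges, and deleting the last vertex discards the last list. The *selection of a vertex* sets $\sigma_G$ equal to the number of labels "$G$" on the edges that precede it.

---

**Algorithm 1** Exact Moreau-Yosida regularization for piecewise linear penalties

**Input:** $\mathbf v$, the index tree $T$, and the penalties (3)

1. For each node $G$, in reverse breadth-first order, compute
$$P_G=(\|\mathbf v_{G^\circ}\|^2,0)\oplus\bigoplus_{C}L_C,\qquad Q_G=\sqrt{P_G}\oplus W_G,\tag{7}$$
$$L_G=\mathrm{Hull}\big((r_+^2,c):(r,c)\in Q_G\big).\tag{8}$$
2. Find a vertex $(z,c)$ of $L_{G_0}$ that maximizes $z/2-c$, and let $\sigma$ be its selection.

**Output:** $\mathbf x^\sigma$

---

For an illustration, take $\mathbf v=(4,3)$, the penalty $2t$ at the root, and $\ell_0$ penalties of heights $1$ and $3$ at the leaves $\{1\}$ and $\{2\}$. At the root,

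$$P=((0,0),(16,1),(25,4)),\quad Q=((-2,0),(2,1),(3,4)),\quad L=((0,0),(4,1),(9,4)).$$

The middle vertex is best. It gives $\mathbf x=(2,0)$ with $f=11.5$. Composing the proximal maps of the nodes, which is the rule in the convex case, gives $(2.4,1.8)$ with $f=12$.

Our main result is the following.

**Theorem 1.** *For every index tree and all penalties of the form (3), Algorithm 1 returns a global minimizer of (4). It uses $O(p+n+K(d+\log K))$ operations and $O(p+n+K)$ memory.*

We prepare the proof with three lemmas. Put $V(\sigma)=z_{G_0}(\sigma)/2-c_{G_0}(\sigma)$.

**Lemma 1.** *For every selection $\sigma$ we have $f(\mathbf x^\sigma)\le\frac12\|\mathbf v\|^2-V(\sigma)$. Moreover,*

$$\min f=\tfrac12\|\mathbf v\|^2-\max_\sigma V(\sigma),$$

*and every minimizer of $f$ equals $\mathbf x^\sigma$ for some maximizer $\sigma$ of $V$.*

**Proof**: Let $\Omega(\mathbf x)=\sum_Gw_{G,\sigma_G}\|\mathbf x_G\|$ and $f_\sigma(\mathbf x)=\frac12\|\mathbf x-\mathbf v\|^2+\Omega(\mathbf x)+c_{G_0}(\sigma)$. By [12, Theorem 1], the unique minimizer of $f_\sigma$ is obtained from $\mathbf v$ by visiting the nodes from the leaves upward and rescaling block $G$ from its current norm $s$ to the norm $(s-w_{G,\sigma_G})_+$. This minimizer is $\mathbf x^\sigma$, and $\|\mathbf x^\sigma\|^2=z_{G_0}$.

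Differentiating $t\mapsto f_\sigma(t\mathbf x^\sigma)$ at $t=1$ gives $\Omega(\mathbf x^\sigma)=\langle\mathbf v-\mathbf x^\sigma,\mathbf x^\sigma\rangle$. Hence $\min f_\sigma=\frac12\|\mathbf v\|^2-V(\sigma)$.

Each selected piece majorizes $\rho_G$, unless its slope is a substitute for $\infty$. In that case $\mathbf x_G^\sigma=\mathbf 0$, since $s_G\le\|\mathbf v\|$. Thus $f(\mathbf x^\sigma)\le f_\sigma(\mathbf x^\sigma)$. Finally, (3) gives $f(\mathbf x)\ge\min_\sigma f_\sigma(\mathbf x)$ for every $\mathbf x$. All three claims follow. $\square$

For a finite set $A\subset\mathbb R^2$, put $M_A(\alpha)=\max_{(z,c)\in A}(\alpha z-c)$. Write $A\succeq B$ if $M_A(\alpha)\ge M_B(\alpha)$ for all $\alpha\ge0$. We identify a chain with its set of vertices. For a convex chain,

$$M_P(\alpha)=\alpha z_0-c_0+\sum_{\text{edges}}(\alpha\Delta z-\Delta c)_+ .$$

It follows that $M_{P\oplus Q}=M_P+M_Q=M_{P+Q}$, where $P+Q$ is the set of all pairwise sums. The operation Hull leaves $M$ unchanged.

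**Lemma 2.** *Let $I$ be $\mathbb R$ or $[0,\infty)$, and let $\Phi:I\to\mathbb R$ be convex and nondecreasing. If $A,B\subset I\times\mathbb R$ and $A\succeq B$, then $\max_A(\Phi(z)-c)\ge\max_B(\Phi(z)-c)$.*

**Proof**: Take $(z,c)\in B$, and let $\alpha\ge0$ be the right derivative of $\Phi$ at $z$. Some $(z',c')\in A$ satisfies $\alpha z'-c'\ge\alpha z-c$. Then

$$\Phi(z')-c'\ge\Phi(z)+\alpha(z'-z)-c'\ge\Phi(z)-c.\qquad\square$$

Let $\psi_w(z)=(\sqrt z-w)_+^2$. Its derivative is $(1-w/\sqrt z)_+$, so it is convex, nondecreasing and 1-Lipschitz on $[0,\infty)$. Define

$$S_G(A)=\{(\psi_{w_{G,k}}(z),\,c+b_{G,k}):(z,c)\in A,\ 0\le k\le K_G\}.$$

**Lemma 3.** *Let $P$ be a convex chain and $B$ a finite set, both in $[0,\infty)\times\mathbb R$, with $P\succeq B$. Then $\sqrt P$ is a convex chain, and*

$$\{(r_+^2,c):(r,c)\in\sqrt P\oplus W_G\}\succeq S_G(P)\succeq S_G(B).$$

**Proof**: Taking square roots multiplies the slope of the $i$-th edge by $\sqrt{z_{i-1}}+\sqrt{z_i}$. These factors increase with $i$ and the slopes are positive, so $\sqrt P$ is convex.

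Fix $\alpha\ge0$. For the first relation, apply Lemma 2 to $\sqrt P\oplus W_G\succeq\sqrt P+W_G$ with $\Phi(r)=\alpha r_+^2$. For the second, apply it to $P\succeq B$ with $\Phi=\alpha\psi_{w_{G,k}}$, subtract $b_{G,k}$, and maximize over $k$. $\square$

**Proof of Theorem 1**: Let $A_G$ be the set of pairs $(z_G(\sigma),c_G(\sigma))$ over all selections. Let $m_G$ be the number of breakpoints in the subtree of $G$. We prove by induction from the leaves that:

- (a) $L_G$ is a convex chain with at most $m_G$ edges;
- (b) a vertex of $L_G$ with selection $\sigma$ equals $(z_G(\sigma),c_G(\sigma))$;
- (c) $L_G\succeq A_G$.

By Lemma 3, both sums in (7) are sums of convex chains. Edge counts add under $\oplus$, and (8) creates no edges. The nonzero abscissas in (8) are strictly increasing, so Hull returns a convex chain. This proves (a).

A vertex of a sum is a sum of vertices, and the labels that precede it are those that precede its summands. Thus (7) and (8) evaluate (5) at the selection of each vertex, which proves (b).

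Let $B_G=(\|\mathbf v_{G^\circ}\|^2,0)+\sum_CA_C$. Selections in different subtrees are independent, so $A_G=S_G(B_G)$. The induction hypothesis gives $P_G\succeq B_G$, and Lemma 3 gives (c).

At the root, (b) and (c) with $\alpha=1/2$ show that Step 2 maximizes $V$. By Lemma 1, the output is a global minimizer.

It remains to count operations. Given $P_G$, computing $Q_G$ and $L_G$ costs $O(1+m_G)$, and $\sum_Gm_G\le K(d+1)$. In forming $P_G$, the children with $m_C=0$ only translate the chain. We merge the other $q_G$ chains in pairs, along a Huffman tree for the weights $m_C$. By the entropy bound for Huffman trees, this costs

$$O\Big(q_G\log q_G+m_G+\sum_{C:\,m_C>0}m_C\log_2(m_G/m_C)\Big).$$

The first two terms sum to $O(n+K(d+\log K))$, since $\sum_G(q_G-1)_+\le K$. In the last term, the contribution of each breakpoint telescopes along its path to the root and is at most $\log_2K$. Finally, only chains of disjoint subtrees are stored at any time, and each label is stored once. This gives the memory bound. $\square$

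### 3.2 The Proposed Algorithm for General Concave Penalties

We now allow any penalties in (2), given by an oracle for $\rho_G(t)$ and the right derivative $\rho_G'(t)$ at $t>0$. The factor $d$ in Theorem 1 arises because (8) moves every vertex at every level. We remove it by making this step affine on long runs of vertices, so that a whole run can be updated at once.

---

**Algorithm 2** Moreau-Yosida regularization for concave penalties

**Input:** $\mathbf v$, $T$, the oracles, and $\varepsilon,\eta\in(0,\frac12]$

1. Set $\delta=\varepsilon/3$ and $a=\eta\|\mathbf v\|/(2pn)$. Divide $\mathbb R$ into the *cells* $(-\infty,0]$, $(0,a]$, and $\big(a(1+\sqrt\delta)^i,\,a(1+\sqrt\delta)^{i+1}\big]$ for $i\ge0$.
2. Construct the penalties $\hat\rho_G$ of Lemma 4, with pieces $(w_{G,k},b_{G,k})$ and infinite slopes replaced as before. Put $\bar w_{G,k}=(1+\delta)w_{G,k}$.
3. Run Algorithm 1 for the penalties $(1+\delta)\hat\rho_G$, with the following change to (8). Each vertex of $Q_G$ has abscissa $r=\sqrt z-\bar w_{G,k}$, where $z$ is an abscissa of $P_G$. Cut $Q_G$ into maximal *runs* on which $k$ and the cell of $r$ are constant. On each run, replace $r_+^2=\psi_{\bar w_{G,k}}(z)$ by the affine function $\ell(z)$ that agrees with it at both ends of the run.
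4. Let $\sigma$ be the resulting selection.

**Output:** $\hat{\mathbf x}=\mathbf x^\sigma$, computed from (5) and (6) with the slopes $w_{G,k}$

---

**Theorem 2.** *Let $N=n\varepsilon^{-1/2}\log(pn/\eta)$. For every index tree and all penalties in (2), Algorithm 2 returns $\hat{\mathbf x}$ with*

$$f(\hat{\mathbf x})\le(1+\varepsilon)\min f+\eta\|\mathbf v\|^2.\tag{9}$$

*It can be implemented with $O(N)$ oracle calls and $O(p+N\log^2N)$ operations.*

Put $J=N/n$. The first lemma is a form of the classical sandwich approximation [13].

**Lemma 4.** *With $O(J)$ calls and operations, one can construct a penalty $\hat\rho_G\ge\rho_G$ of the form (3), with $O(J)$ breakpoints, such that $\hat\rho_G\le(1+\delta)\rho_G$ on $\{0\}\cup[a,\|\mathbf v\|]$.*

**Proof**: Write $\rho=\rho_G$. We may assume $\rho\not\equiv0$, so that $\rho>0$ on $(0,\infty)$. Cover $[a,\|\mathbf v\|]$ by $O(\log(pn/\eta))$ consecutive intervals $[u,2u]$. Within each, bisect a subinterval $[t,t']$ as long as

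$$(t'-t)(\rho'(t)-\rho'(t'))>\delta\rho(u).$$

The drops of $\rho'$ over the subintervals of length $u2^{-i}$ sum to at most $\rho'(u)\le\rho(u)/u$. Hence at most $\min(2^i,2^{-i}/\delta)$ of them are bisected. Summing over $i$ gives $O(\delta^{-1/2})$ bisections.

On $(0,\infty)$, let $\hat\rho$ be the minimum of the tangents at the left ends of the final subintervals, and put $\hat\rho(0)=0$. Tangents majorize $\rho$. On a final subinterval $[t,t']$, the tangent at $t$ exceeds $\rho$ by at most $\delta\rho(u)\le\delta\rho(t)$. The tangents are generated in order of slope. We obtain the form (3) by removing duplicates, and adding an infinite slope if the first intercept is positive. $\square$

The second lemma shows that the inflation of the slopes pays for the interpolation at the same node. For this reason the relative error does not accumulate with the depth.

**Lemma 5.** *On a run with slopes $w=w_{G,k}$ and $\bar w=(1+\delta)w$, we have*

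$$\psi_{\bar w}(z)\le\ell(z)\le\min\{z,\ \psi_w(z)+a^2\}.$$

**Proof**: The lower bound follows from convexity. The bound $\ell(z)\le z$ holds at both ends of the run, hence throughout. In the first two cells, $\ell\le a^2$.

In any other cell, write $s=\sqrt z$ and $r=s-\bar w$, and use the subscripts $1,2$ for the ends of the run. Then $s_2-s_1\le\sqrt\delta\,r_1$ and $s_1\ge r_1$. On the run, $\psi_{\bar w}(z)=z-2\bar w\sqrt z+\bar w^2$, so

$$\ell(z)-r^2=\frac{2\bar w(s-s_1)(s_2-s)}{s_1+s_2}\le\frac{\delta\bar wr_1}{4}\le2\delta wr.$$

Thus $\ell(z)\le(r+\delta w)^2=\psi_w(z)$. $\square$

**Proof of Theorem 2**: Let $z_G,c_G,V$ refer to the penalties $\hat\rho_G$, and let $\bar A_G,\bar V,\bar f$ refer to $(1+\delta)\hat\rho_G$. Let $n_G$ be the number of nodes in the subtree of $G$.

*Accuracy.* The ends of the runs are mapped exactly, so the nonzero abscissas remain strictly increasing and $L_G$ is a convex chain. By Lemma 5, interpolation only moves vertices to the right. The induction for (c) therefore still gives $L_G\succeq\bar A_G$.

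Lemma 5 also gives, by induction, that a vertex $(z,c)$ of $L_G$ with selection $\sigma$ satisfies

$$z\le\|\mathbf v_G\|^2,\qquad z\le z_G(\sigma)+n_Ga^2,\qquad c=(1+\delta)c_G(\sigma).\tag{10}$$

For the middle bound, the corresponding abscissa of $P_G$ is at most $s_G(\sigma)^2+(n_G-1)a^2$, and $\psi_w$ is nondecreasing and 1-Lipschitz.

Hence the chosen selection has $V(\sigma)\ge\max\bar V-na^2/2$. Since $\rho_G\le\hat\rho_G$, Lemma 1 yields

$$f(\hat{\mathbf x})\le\tfrac12\|\mathbf v\|^2-V(\sigma)\le\min\bar f+na^2/2.$$

Let $\mathbf x^*$ minimize $f$. Then $|x_j^*|\le|v_j|$, as otherwise clipping $x_j^*$ would decrease $f$. Obtain $\mathbf x'$ by setting to zero the entries with $|x_j^*|<a$. This does not increase $\phi$, and it increases the quadratic term by at most $a\sqrt p\,\|\mathbf v\|$. All group norms of $\mathbf x'$ lie in $\{0\}\cup[a,\|\mathbf v\|]$, so Lemma 4 gives

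$$\min\bar f\le\bar f(\mathbf x')\le(1+\delta)^2f(\mathbf x^*)+a\sqrt p\,\|\mathbf v\|.$$

The choices of $\delta$ and $a$ now give (9).

*Running time.* Store a chain as its first vertex and a balanced search tree of its edges, with subtree sums of $(\Delta z,\Delta c)$ and lazy multipliers for $\Delta z$. Each of the following standard operations costs $O(\log N)$: reading a vertex; a monotone search over vertices or edges; inserting, deleting or changing an edge; and multiplying $\Delta z$ by a constant on a range of edges.

To form $P_G$, keep the chain of a child with the largest $n_C$ and insert the edges of the other children, as in the heavy path method [15]. A child has $O(n_CJ)$ edges. Each node lies in the subtree of at most $\log_2n$ children that are not kept, since the subtree size at least doubles at each of them. There are thus $O(N\log n)$ insertions in total.

We keep $Q_G$ implicit. The slope of an edge of $\sqrt{P_G}$ is computed on demand from its two ends, so one search locates each edge of $W_G$. Both $k$ and $r$ are monotone along $Q_G$, and $r\le\|\mathbf v\|$ by (10). There are therefore $O(J)$ runs, and $O(J)$ searches find their ends.

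Inside a run, all edges come from $P_G$, and $\ell$ multiplies their $\Delta z$ by one constant. We apply these multipliers, insert the edges of $W_G$, and reset the first vertex and the edges between runs. This takes $O(J)$ search tree operations.

A positive multiplier preserves convexity inside its run. Hull therefore needs to inspect only the vertices with abscissa $0$, the ends of the runs, and the neighbors of deleted vertices. Each deletion removes an edge permanently, so there are $O(N)$ deletions overall. The total cost is $O(p+N\log^2N)$. $\square$

## 4 Lower Bounds

### 4.1 The Cost of an Exact Solution

With linear penalties alone, or with $\ell_0$ penalties alone, (4) can be solved in $O(p+n)$ operations [5, 9]. We show that for mixtures of the two, the term $Kd$ in Theorem 1 is necessary.

We use finite algebraic computation trees [2]. A step loads an input or a real constant, applies $+,-,\times,\div$ or $\sqrt{\ }$ to earlier values, or branches on the sign of a value. The outputs are among the computed values, and all operations must be defined on valid inputs.

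Consider the index tree with internal nodes $C_1\subset\dots\subset C_d$, where $C_l=\{1,\dots,K+l\}$, and with leaves $\{1\},\dots,\{K\}$ attached to $C_1$. It has depth $d$ and $p=n=K+d$. Leaf $j$ has the penalty $b_j\mathbb 1[t>0]$, and $C_l$ has the penalty $w_lt$.

**Theorem 3.** *Let $K,d\ge1$. Every algebraic computation tree that returns a minimizer of (4) on this index tree, for all positive $\mathbf v,\mathbf b,\mathbf w$, performs at least $Kd$ multiplications, divisions and square roots on some input.*

Thus Theorem 1 is optimal up to a constant factor when $d\ge\log K$. For $K=d$, the lower bound is $p^2/4$. The proof builds on Strassen's degree method [16] and on the use of leading terms at infinitesimal inputs [8]. See [11] for earlier degree bounds for real decision problems.

Fix a computation tree, and let $F_0\subset\mathbb R$ be the field generated by its constants. Set $v_j=1$ for $j\le K$ and $v_{K+l}=u_l$. If a selection picks the constant piece at exactly $i$ leaves, then (5) becomes

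$$z_{0,i}=i,\qquad s_{l,i}=(z_{l-1,i}+u_l^2)^{1/2},\qquad z_{l,i}=(s_{l,i}-w_l)_+^2.$$

Choose positive numbers $u_1,w_1,\dots,u_d,w_d$, algebraically independent over $F_0$, such that $w_l<u_l$ for $l<d$ and $s_{d,0}<w_d<s_{d,1}$. This is possible because these inequalities define a nonempty open set and $F_0$ is countable.

Put $\theta_i=z_{d,i}/2$, $F_l=F_0(u_1,w_1,\dots,u_l,w_l)$ and $F=F_d$. Then $\theta_0=0$, and $s_{l,i}>w_l$ for all $l$ and all $i\ge1$.

**Lemma 6.** $[F(\theta_1,\dots,\theta_K):F]=2^{Kd}$.

**Proof**: Let $E_l=F_l(s_{j,i}:1\le j\le l,\ 1\le i\le K)$. The numbers $z_{l-1,1},\dots,z_{l-1,K}\in E_{l-1}$ are positive and distinct, and $u_l,w_l$ are algebraically independent over $E_{l-1}$. The $K$ polynomials $u_l^2+z_{l-1,i}$ in $u_l$ are thus squarefree and pairwise coprime. No nonempty product of distinct ones is a square in $E_{l-1}(u_l,w_l)$, so adjoining their square roots has degree $2^K$. By induction, $[E_d:F]=2^{Kd}$.

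Let $\kappa:E_d\to\mathbb C$ be an $F$-embedding that fixes every $\theta_i$. If $\kappa$ fixes $z_{l,i}=(s_{l,i}-w_l)^2$, then either $\kappa(s_{l,i})=s_{l,i}$ or $\kappa(s_{l,i})+s_{l,i}=2w_l$. The second case is impossible, because its left side is algebraic over $F_{l-1}(u_l)$. So $\kappa$ fixes $s_{l,i}$, and hence $z_{l-1,i}$. Descending from $l=d$ shows that $\kappa$ is the identity. Therefore $F(\theta_1,\dots,\theta_K)=E_d$. $\square$

**Proof of Theorem 3**: We keep $\mathbf v,\mathbf w$ fixed, regard their entries as constants in $F$, and vary $\mathbf b$.

*Step 1: a point where $K+1$ selections tie.* The map $i\mapsto\theta_i$ is a composition of translations and maps $\psi_{w_l}$, divided by 2. It is convex on $[0,\infty)$, and strictly convex and strictly increasing on $[1,\infty)$. Hence the numbers $b_i^*=\theta_i-\theta_{i-1}$ are positive and strictly increasing.

For $\mathbf b$ near $\mathbf b^*$, the cheapest $i$ leaves are the first $i$. The best value of $V$ with $i$ constant pieces is then $-e_i$, where

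$$e_i=b_1+\dots+b_i-\theta_i\qquad(1\le i\le K).$$

With no constant piece, $V=0$ and $\mathbf x^\sigma=\mathbf 0$. By Lemma 1, on a small ball around $\mathbf b^*$,

$$\text{the output is }\mathbf 0\text{ if all }e_i>0,\text{ and is nonzero if some }e_i<0.\tag{11}$$

Let $\mathcal H$ be the field of Hahn series $\sum_\gamma a_\gamma\xi^\gamma$, with real coefficients and well-ordered support in the lexicographically ordered group $\mathbb Q^K$. The valuation of a nonzero series is its least exponent, and its sign is that of the corresponding coefficient. This field is real closed. By the Tarski transfer principle [4], (11) also holds for inputs in $\mathcal H$, and any path taken by a valid input in $\mathcal H$ is taken by a valid real input.

Let $\xi_i$ be the positive infinitesimal monomial whose exponent is the $i$-th unit vector. Run the tree on the input $\mathbf b$ with $e_i=\xi_i$ for all $i$. Let $g_1,\dots,g_\nu$ be the values along the path, starting with $g_i=b_i$ for $i\le K$. Let $\mu$ be the number of multiplications, divisions and square roots on this path.

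*Step 2: the valuations of the nonzero $g_t$ span $\mathbb Q^K$.* Otherwise, some $\pi\in\mathbb Z^K$ whose entries have greatest common divisor 1 is orthogonal to all of them. The series supported on $\{\gamma:\pi\cdot\gamma\in\mathbb Z\}$ form a subfield $\mathcal H'$ that contains $\mathbb R$ and the inputs. By the binomial series, $\mathcal H'$ contains the square root of each of its positive elements whose valuation is orthogonal to $\pi$. By induction, it contains every $g_t$.

The map

$$\iota:\ \sum a_\gamma\xi^\gamma\mapsto\sum(-1)^{\pi\cdot\gamma}a_\gamma\xi^\gamma$$

is an automorphism of $\mathcal H'$ that fixes $\mathbb R$. It preserves the leading term, and hence the sign, of every $g_t$. On the input $\iota(\mathbf b)$, the tree therefore follows the same path, computes the values $\iota(g_t)$, and again outputs $\mathbf 0$. But some $\pi_i$ is odd, so this input has $e_i=-\xi_i<0$. This contradicts (11).

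*Step 3: a lower bound on a field degree.* Choose $y_1,\dots,y_K$ among the $g_t$ with linearly independent valuations. Distinct monomials in $\mathbf y$ have distinct valuations. It follows that the $y_i$ are algebraically independent over $F$, and that the residue field of $F(\mathbf y)$ is $F$. Here the residue field is the field of constant terms of the elements with nonnegative valuation.

The field $E=F(g_1,\dots,g_\nu)$ is finite over $F(\mathbf b)$. So both $\mathbf b$ and $\mathbf y$ are transcendence bases of $E$ over $F$, and $E$ is finite over $F(\mathbf y)$. The residue field of $E$ contains each $\theta_i$, which is the constant term of $b_1+\dots+b_i$. The degree of a finite extension of valued fields is at least the degree of the residue extension. Lemma 6 thus gives

$$[E:F(\mathbf y)]\ge2^{Kd}.\tag{12}$$

*Step 4: an upper bound on the same degree.* Introduce unknowns $X_1,\dots,X_\nu$. For each $t>K$, write the equation of step $t$. It has one of the forms

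$$X_t=\text{const},\quad X_t=X'\pm X'',\quad X_t=X'X'',\quad X_tX''=X',\quad X_t^2=X',$$

where $X',X''$ are earlier unknowns. For a square root of zero, use $X_t=0$ instead. Add the $K$ linear equations that set the unknown corresponding to $y_i$ equal to $y_i$. This is a square system over $F(\mathbf y)$, with at most $\mu$ quadratic equations and all others linear.

The point $(g_t)$ is a nonsingular solution. Indeed, the Jacobian of the step equations is triangular in $X_{K+1},\dots,X_\nu$ with nonzero diagonal, so a vector in its kernel is determined by its first $K$ entries. Every $F$-derivation $D$ of $E$ gives a kernel vector $(Dg_t)$, and the values $Db_i\in E$ can be prescribed freely. Hence every kernel vector has this form. The last $K$ equations force $Dy_i=0$ for all $i$, and then $D=0$.

The $F(\mathbf y)$-embeddings of $E$ into an algebraic closure therefore give $[E:F(\mathbf y)]$ distinct nonsingular solutions. By Bézout's inequality, a square polynomial system has at most as many isolated solutions as the product of its degrees. Thus $[E:F(\mathbf y)]\le2^\mu$, and (12) gives $\mu\ge Kd$. $\square$

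### 4.2 The Dependence on Accuracy and on Concavity

The rate in Theorem 2 is optimal up to logarithmic factors.

**Proposition 1.** *On the tree with a root and $p$ singleton leaves, a deterministic algorithm that guarantees (9) with $\eta=\varepsilon$ needs at least $p((384\varepsilon)^{-1/2}-1)$ oracle calls in the worst case.*

**Proof**: Take $v_j=1$ for all $j$ and no penalty at the root. At each leaf, take $\rho(t)=t-t^2/2$ on $[0,1]$ and $\rho(t)=1/2$ for $t>1$. Every coordinate contributes at least $1/2$ to $f$, with equality on $[0,1]$.

Suppose that the algorithm makes $qp$ calls. At least half of the leaves receive at most $2q$ calls. For each such leaf $j$, some closed interval in $(0,1)$ of length $h=1/(4q+4)$ avoids its queries and $|\hat x_j|$. Replace $\rho$ by its chord on that interval. The penalties remain admissible, and neither the oracle answers nor $f(\hat{\mathbf x})\ge p/2$ change. The minimum is now at most $p/2-ph^2/16$. Hence (9) forces $h^2\le24\varepsilon$, which gives the claim. $\square$

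Concavity cannot be dropped, even at one node.

**Proposition 2.** *If the root penalty may be convex with two linear pieces, then deciding whether $\min f$ is at most a given rational number is NP-hard, already for $d=1$.*

**Proof**: Take a Subset Sum instance with positive integers $a_j$ and positive target $R$. Multiply all numbers by $4R$, so that the target becomes $4R^2$, and put $A=\sum_ja_j$ for the scaled numbers. Using the binary expansion of $a_j$, give leaf $j$ an integer vector of squared norm $a_j$ with $O(\log a_j)$ entries. Give it the penalty $(a_j/4)\mathbb 1[t>0]$, and give the root the penalty $A(t-R)_+$.

Pay for a set $S$ of leaves, and put $z=\sum_{j\in S}a_j$. Since $A\ge\sqrt z$, minimizing over the vectors supported on these leaves gives the value

$$A/2-z/4+\tfrac12(\sqrt z-R)_+^2 .$$

Over $z\ge0$, this expression is minimized only at $z=4R^2$. So $\min f\le(A-R^2)/2$ if and only if the instance is solvable. $\square$

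## 5 Conclusion

The analytical solution of Liu and Ye extends to all concave piecewise linear penalties on an index tree, and its cost is optimal whenever $d\ge\log K$. For general concave penalties, the global minimum can be approximated in nearly linear time at any depth, with an essentially optimal number of oracle calls. These guarantees concern the proximal problem (4), and they do not imply global optimality in (1) for a general loss. It remains to be seen whether explicit smooth penalties, such as MCP, admit a nearly linear algorithm with polylogarithmic dependence on $1/\varepsilon$.

## References

[1] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 2019.

[2] M. Ben-Or. Lower bounds for algebraic computation trees. In *ACM Symposium on Theory of Computing*, 1983.

[3] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz. A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178, 2024.

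[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] D. Donoho. CART and best-ortho-basis: a connection. *Annals of Statistics*, 1997.

[6] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 2001.

[7] R. Graham. An efficient algorithm for determining the convex hull of a finite planar set. *Information Processing Letters*, 1972.

[8] D. Grigoriev, M. Karpinski, and R. Smolensky. Randomization and the computational power of analytic and algebraic decision trees. *Computational Complexity*, 1996.

[9] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *Journal of Machine Learning Research*, 12:2297–2334, 2011.

[10] V. Kolmogorov, T. Pock, and M. Rolínek. Total variation on a tree. *SIAM Journal on Imaging Sciences*, 2016.

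[11] T. Lickteig. Semi-algebraic decision complexity, the real spectrum, and degree. *Journal of Pure and Applied Algebra*, 1996.

[12] J. Liu and J. Ye. Moreau-Yosida regularization for grouped tree structure learning. In *Neural Information Processing Systems*, 2010.

[13] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

[14] Y. Shao et al. MobilePrune: neural network compression via $\ell_0$ sparse group lasso on the mobile system. *Sensors*, 2022.

[15] D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

[16] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 1973.

[17] Q. Yao and J. Kwok. Efficient learning with a family of nonconvex regularizers by redistributing nonconvexity. *Journal of Machine Learning Research*, 2018. arXiv:1606.03841.

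[18] Y. Yu, X. Zheng, M. Marchetti-Bowick, and E. Xing. Minimizing nonconvex non-separable functions. In *Artificial Intelligence and Statistics*, 2015.

[19] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 2010.

[20] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 2010.

[21] L. W. Zhong and J. Kwok. Gradient descent with proximal average for nonconvex and composite regularization. In *AAAI Conference on Artificial Intelligence*, 2014.
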